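\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\title{Sharp energy barriers for classical and relativistic\\ Hopfield networks at low storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barra, Beccaria and Fachechi observed numerically that their relativistic cost function lowers the energy barrier around a spurious state of the Hopfield network. We determine how far this effect can be pushed, for $N$ neurons storing $3\le P=o(N)$ unbiased random patterns. For the energy $-NF(|m|^2)$, with $m$ the Mattis magnetization and $F$ continuous and strictly increasing, the barrier between two memories is $N[F(1)-F(L_P)]$, and the barrier from a three-pattern mixture to the memories is $N[F(3/4)-F(L_P)]$, up to $o(N)$. The same level $L_P$ governs both. It equals $2/3$, $11/16$, $7/10$ for $P=3,4,5$, and lies between $0.7010$ and $0.7013$ for every $P\ge8$. For the classical model and the whole relativistic family, no configuration is trapped more deeply than the three-pattern mixture, to leading order. As a consequence, for every concave $F$ the deepest spurious valley retains more than $16.3\%$ of the barrier that protects a memory. Among concave costs the optimum is attained by Hopfield's original model, and the ratio worsens strictly as the relativistic parameter grows.
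\end{abstract}

\section{Introduction}

An associative memory stores information in the valleys of a cost function \cite{Hopfield}. When the valleys are dug by the Hebb rule, many unwanted ones appear as well: these are the {\em spurious states}, the simplest being the majority vote of three patterns \cite{AGS}. Since the proposal of {\em unlearning} \cite{HFP}, much effort has gone into making the spurious valleys shallow while keeping the memories deep.

Guided by an analogy with analytical mechanics, Barra, Beccaria and Fachechi \cite{BBF} replaced the classical energy $-N|m|^2/2$, where $m$ is the vector of the Mattis magnetizations, by the relativistic energy $-N\sqrt{1+|m|^2}$. Its expansion has alternating signs, which they read as learning and unlearning terms. They measured the barrier met on a direct walk from a 3-mixture to a pattern and found about $0.75$ times the classical value. They also introduced the family $-N\sqrt{1+\lambda|m|^2}/\lambda$, saw escapes become more frequent as $\lambda$ grows, and called for a study of this and of more general choices.

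To know how much can be gained in this way, three things are needed. The direct walk has to be replaced by the best of all paths. The 3-mixture has to be compared with all the other traps, of which no complete list is available. Finally, since multiplying the energy by a constant only changes the unit of temperature, the depth of the traps has to be measured against the barrier between memories.

We carry out this program for $3\le P=o(N)$ random patterns and energies $-NF(|m|^2)$. For the classical and relativistic choices of $F$, the depth per neuron of the deepest trap and the barrier per neuron between two memories turn out to be
\be\label{intro}
\Delta^{\rm sp}=F(3/4)-F(L_P)+o(1),\qquad \Delta^{\rm mem}=F(1)-F(L_P)+o(1),
\ee
where
\[
L_3=\tfrac23,\qquad L_4=\tfrac{11}{16},\qquad L_5=\tfrac7{10},\qquad 0.7010<L_P<0.7013\quad\text{for all }P\ge8 .
\]
Thus the 3-mixture is the deepest trap, and it also lies on a cheapest route between memories. For the classical model the ratio $\Delta^{\rm sp}/\Delta^{\rm mem}$ is asymptotically $1/4$, $1/5$, $1/6$ for $P=3,4,5$, and $0.163\ldots$ for all $P\ge8$. No increasing concave $F$ achieves a smaller ratio. For $P\ge8$ the relativistic cost multiplies the spurious barrier by about $0.761$, close to what was measured in \cite{BBF}, but it multiplies the barrier between memories by about $0.736$.

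Regarding earlier work, the stationary points of the low-storage model were explored by Amit, Gutfreund and Sompolinsky \cite{AGS}. Estimating barriers from particular saddle points, including routes through a 3-mixture, belongs to that classical picture. Newman \cite{Newman} and Koml\'os and Paturi \cite{KP} proved that extensive barriers exist; see also \cite{BG}. Gayrard \cite{Gayrard} constructed large families of spurious minima. The theory of metastability \cite{BEGK,Shkolnikov} gives sharp exit times for finitely many patterns in terms of the height of the relevant saddle, which it takes as an input. The work on the relativistic model in \cite{ABN,AFM}, like the recent results at high storage \cite{Ali}, centres on the free energy. To our knowledge the optimal barriers, and the identity of the deepest trap, had not been determined for general $P$ even in the classical model.

Regarding methods, a bound that holds for every $P$ is a dimension-free statement on the first-level Fourier weight of Boolean functions \cite{ODonnell,Yu}. We compare an integer-valued function with its linear part through the characteristic function, at one and at two frequencies. This method appears in \cite[Sec.~3]{HONS}, where it yields the sharp first-level bound at density $1/8$, credited there to Fang and Huang. Here we need the density $7/32$, and the structure of the functions that are nearly extremal. We also identify two variables of a threshold function, a device familiar from Khintchine-type inequalities (see {\it e.g.} \cite{FW}). All numerical constants below come from evaluating elementary functions at the points indicated.

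We proceed in this order. Section~2 sets up the limiting landscape and the estimates we need. Section~3 locates $L_P$, Section~4 shows that the same level separates the memories, and Section~5 shows that no other trap is deeper. Section~6 returns to the network of $N$ neurons, proves \eqref{intro} and compares the cost functions. Section~7 collects our conclusions.

\section{A pinch of convex geometry: the landscape of the Mattis magnetizations}

\subsection{Preliminary definitions regarding cost functions and barriers}

The entries $\xi_i^\mu$, with $i\le N$ and $\mu\le P$, are independent uniform signs, and $P\ge3$. We write $\xi_i=(\xi_i^1,\dots,\xi_i^P)$ and $m(\sigma)=N^{-1}\sum_i\xi_i\sigma_i$ for $\sigma\in\{\pm1\}^N$. Norms are Euclidean.

\begin{Definition}
A {\em cost} is a continuous, strictly increasing function $F:[0,\infty)\to\R$, and its Hamiltonian is
\be
H_N(\sigma)=-NF\big(|m(\sigma)|^2\big).
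\ee
The cost is {\em kinetic} if $F$ is concave and $r\mapsto F(r^2)$ is convex.
\end{Definition}

The classical cost $F_0(s)=s/2$, the relativistic costs $F_\lambda(s)=\sqrt{1+\lambda s}/\lambda$ with $\lambda>0$, and their rescaled limit $F_\infty(s)=\sqrt s$ are all kinetic. By convention $F(s)=F(0)$ for $s<0$.

\begin{Definition}
The {\em barrier} from a configuration $\sigma$ to a set $\A$ is
\be
B(\sigma,\A)=\min_\gamma\ \max_{\sigma'\in\gamma}H_N(\sigma')-H_N(\sigma),
\ee
where $\gamma$ ranges over the paths of single spin flips from $\sigma$ to $\A$. With $\M=\{\pm\xi^1,\dots,\pm\xi^P\}$ the set of the memories, we put
\be
\Delta_N^{\rm sp}=\frac1N\max_\sigma B(\sigma,\M),\qquad
\Delta_N^{\rm mem}=\frac1N\min_{\tau\in\M}B(\tau,\M\setminus\{\tau\}).
\ee
\end{Definition}

\subsection{The limiting landscape and its dual}

Let $\xi$ be uniform on $\{\pm1\}^P$. In the thermodynamic limit the magnetizations fill the polytope
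\be
K_P=\big\{\E[f(\xi)\,\xi]\ :\ f:\{\pm1\}^P\to[-1,1]\big\}.
\ee
It lies in the unit ball, it is invariant under signed permutations of the coordinates, and $\max_{m\in K_P}a\cdot m=\E|a\cdot\xi|$. The memories correspond to the {\em pure states} $\pm e_\mu$. The function $\phi=\sign(\xi^1+\xi^2+\xi^3)$ gives the point
\[
u=(\tfrac12,\tfrac12,\tfrac12,0,\dots,0),\qquad |u|^2=\tfrac34,
\]
and we call {\em 3-mixture} any signed permutation of $u$. We also use the dual landscape
\be\label{psi}
\Psi(a)=2\,\E|a\cdot\xi|-|a|^2=\max_{m\in K_P}\big(|m|^2-|a-m|^2\big),\qquad a\in\R^P .
\ee
The sets $\{m\in K_P:|m|^2\ge L\}$ and $\{\Psi\ge L\}$ are compact and semialgebraic. Hence they have finitely many connected components, each of them path connected \cite{BCR}.

\begin{Definition}
We write $m\sim_L m'$ if $m$ and $m'$ lie in the same component of $\{m\in K_P:|m|^2\ge L\}$. The {\em pass level} is
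\be
L_P=\max\{L:\ u\sim_L m\text{ for some pure state }m\}.
\ee
\end{Definition}

The maximum is attained, because a decreasing intersection of compact connected sets is connected. Since $K_P\times\{0\}\subset K_{P+1}$, the sequence $L_P$ is non-decreasing.

\begin{Proposition}\label{dual}
Let $m,m'\in K_P$ with $|m|^2,|m'|^2\ge L$. Then $m\sim_Lm'$ if and only if $m$ and $m'$ are joined by a path in $\{\Psi\ge L\}$.
\end{Proposition}

\begin{proof}
One implication follows from $\Psi(m)\ge|m|^2$ on $K_P$. For the other, if $\Psi(a)\ge L$ then the cap $C_a=\{m\in K_P:2a\cdot m-|a|^2\ge L\}$ is non-empty, convex and contained in $\{|m|^2\ge L\}$. So it lies in one component of that set. The sets of points $a$ assigned to the different components are closed, disjoint and finite in number, hence the component is constant along a path. Finally $m\in C_m$ and $m'\in C_{m'}$.
\end{proof}

\subsection{The magnetization carried by a given fraction of neurons}

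In this subsection $y$ is uniform on $\{\pm1\}^n$, with $n$ arbitrary. For a unit vector $v$, the symmetric variable $Y=v\cdot y$ satisfies $\E Y^4\le3$ and $\E e^{tY}\le e^{t^2/2}$. By H\"older's inequality, any bounded random variable $G$ obeys
\be\label{holder}
|\E[Gy]|^4\le3\,\big(\E|G|^{4/3}\big)^3,\qquad\text{with $3/2$ in place of $3$ if }G\ge0 .
\ee
We need the usual level-one inequality \cite{ODonnell} in the form
\be\label{levelone}
0\le g\le1,\quad \E g\le p,\quad |\E[gy]|=p\rho,\quad\rho\ge1\qquad\Longrightarrow\qquad p\le e^{-\rho^2/2}.
\ee
It follows by taking $v$ along $\E[gy]$ and averaging the bound $gY\le(\rho-1/\rho)g+\rho^{-1}e^{\rho Y-\rho^2}$.

Sharper information comes from integrality. For $0\le\delta<1/16$ define the increasing function
\[
\omega(\delta)=-\frac1{2\pi^2}\ln\cos(2\pi\sqrt\delta).
\]
We shall use the values
\be\label{omega}
\omega(\tfrac{11}{256})<0.068,\quad\omega(0.05)<0.092,\quad\omega(0.054)<0.112,\quad\omega(0.06)<0.175 .
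\ee

\begin{Proposition}\label{lattice}
Let $G$ be a bounded integer-valued random variable, defined on the same space as $y$, and let $b=\E[Gy]$.
\begin{itemize}
\item[(i)] If $\E(G-b\cdot y)^2\le\delta<1/16$, then $\prod_j\cos(2\pi b_j)>0$ and $\sum_j\dist(b_j,\frac12\Z)^2\le\omega(\delta)$.
\item[(ii)] Suppose that $|G|\le1$ and $\E G^2\le V$, with $1/4\le V\le1/2$ and $\delta:=V-|b|^2\le1/20$. Then, after a signed permutation of the coordinates, $b=(\frac12,\frac12,0,\dots,0)+\epsilon$ with $|\epsilon|^2\le\omega(\delta)$.
\end{itemize}
\end{Proposition}

\begin{proof}
(i) Let $D=\dist(b\cdot y,\Z)$, so that $\E D^2\le\delta$. The function $t\mapsto\cos(2\pi\sqrt t)$ is convex and decreasing on $[0,1/4]$. Therefore
\[
\prod_j\cos(2\pi b_j)=\E\cos(2\pi D)\ge\cos(2\pi\sqrt\delta)>0 .
\]
The second claim follows from $|\cos(2\pi t)|\le\exp(-2\pi^2\dist(t,\frac12\Z)^2)$.

(ii) Part (i) applies, because $\E(G-b\cdot y)^2=\E G^2-|b|^2\le\delta$. We have $|b_j|\le\E|G|\le1/2$, so by the positivity of the product the number $k$ of indices with $|b_j|>1/4$ is even. If $k=0$, then $1/5\le|b|^2<0.092$, which is absurd. If $k\ge4$, we may assume $b_1,\dots,b_4>1/4$. Then
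\[
b_1+\dots+b_4\le2\,\E|G|+\E\big(|y_1+\dots+y_4|-2\big)_+\le\tfrac54 ,
\]
whence $\sum_{j\le4}(\frac12-b_j)^2\ge9/64>0.092$, again absurd. So $k=2$, and (i) bounds $|\epsilon|^2$.
\end{proof}

Given $g:\{\pm1\}^n\to[0,1]$, we call {\em odd rounding} of $g$ a random variable $G\in\{0,\pm1\}$ with $\E[G|y]=g(y)-g(-y)$ and $\E[G^2|y]=|g(y)-g(-y)|$. It satisfies
\be\label{rounding}
\E[Gy]=2\,\E[gy],\qquad \E G^2\le2\,\E g .
\ee
Let $U(p)$ be the supremum of $|\E[gy]|$ over all $n$ and all such $g$ with $\E g\le p$. Multiplying $g$ by a constant less than one shows that $U(p)/p$ is non-increasing.

\begin{Proposition}\label{U}
We have $U(1/8)^2\le3.04/64$ and $U(7/32)^2\le101.05/1024$.
\end{Proposition}

\begin{proof}
Let $w=\E[gy]$, let $G$ be the odd rounding of $g$, and let $b=2w$. If $\E g\le1/8$, then $|b_j|\le1/4$ for all $j$. Were $|b|^2>0.19$, Proposition \ref{lattice}(i) with $\delta=0.06$ would give $|b|^2<0.175$. Hence $|w|^2\le0.19/4=3.04/64$.

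For the second bound we may assume $\E g=7/32$. Indeed, for a suitable $\theta\in[0,1]$, the function $(g(y)-g(-y))_++\theta(1-|g(y)-g(-y)|)$ has this mean and the same $w$. We may also assume $|w|^2>101/1024$. Then $\delta=7/16-|b|^2<11/256$, and Proposition \ref{lattice}(ii) gives $b=(\frac12,\frac12,0,\dots)+\epsilon$ with $|\epsilon|^2<0.068$.

Denote by $1-r,\alpha_1,\alpha_2,\alpha_3$ the conditional means of $g$ on the four cells $(y_1,y_2)=(+,+)$, $(-,+)$, $(+,-)$, $(-,-)$, and let $t=\alpha_1+\alpha_2+\alpha_3$. Then
\[
r=\tfrac18+t,\qquad 4w_j=\tfrac78-2(\alpha_j+\alpha_3)\quad(j=1,2).
\]
It follows that $\delta+|\epsilon|^2=\frac{15}{16}-b_1-b_2=\frac1{16}+t+\alpha_3$. So $t\le t+\alpha_3<0.049$, and
\[
16(w_1^2+w_2^2)\le\tfrac{49}{32}-\tfrac72(t+\alpha_3)+4(t+\alpha_3)^2\le\tfrac{49}{32}-\tfrac72t+4t^2 .
\]
The vector $4(w_3,\dots,w_n)$ is a sum of contributions from the four cells. Applying the first bound to $1-g$ on the cell $(+,+)$, we see that this cell contributes a vector of norm at most $U(r)\le\sqrt{3.04}\,r$. Write $t\rho$ for the norm of the sum of the other three contributions. By \eqref{levelone}, applied to the average of the three restrictions of $g$, we have $t\le3e^{-\rho^2/2}$ if $\rho\ge1$. Adding $(\sqrt{3.04}\,r+t\rho)^2$ to the previous display, we get
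\[
16|w|^2\le\frac{101.04}{64}+tA,\qquad A=-2.74+0.436\rho+t\big(4+(1.75+\rho)^2\big).
\]
For $\rho\le3$, the bound $t<0.049$ gives $A<0$. For $\rho\ge3$, the last term of $A$ is at most $3e^{-\rho^2/2}(4+(1.75+\rho)^2)$. This expression decreases in $\rho$, is below $0.9$ at $\rho=3$ and is below $0.04$ at $\rho=4$. So $A<0$ on $[3,4]$ and on $[4,6]$. For $\rho\ge6$ we have $tA\le1.31\rho e^{-\rho^2/2}<10^{-6}$. In all cases $16|w|^2\le101.05/64$.
\end{proof}

To apply these tools to a point $m=\E[f\xi]$ of $K_P$, we use the Mattis gauge. Put $y_\mu=\xi^1\xi^\mu$ for $\mu\ge2$, and $g(y)=\E[(1-\xi^1f)/2\,|\,y]$. By \eqref{rounding}, the negative $G$ of the odd rounding of $g$ satisfies
\be\label{gauge}
\E[Gy]=(m_2,\dots,m_P),\qquad\E G^2\le1-m_1 .
\ee
The variable $\widetilde G=G-(y_2+y_3)/2$ is still integer-valued. Define
\be\label{defs}
\begin{split}
\epsilon&=\E[\widetilde Gy]=(m_2-\tfrac12,\,m_3-\tfrac12,\,m_4,\dots,m_P),\\
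\delta&=1-m_1-\sum_{\mu\ge2}m_\mu^2=\tfrac34-|m|^2+(m_1-\tfrac12)^2,\\
x&=\delta+|\epsilon|^2=\tfrac32-m_1-m_2-m_3 .
\end{split}
\ee
Since $G$ and $\widetilde G$ differ by a linear function of $y$, we have
\be\label{residual}
\E(\widetilde G-\epsilon\cdot y)^2\le\delta,\qquad |\epsilon_\mu|\le\E|\widetilde G|\le\E\widetilde G^2\le x .
\ee

\section{Depth of the (spurious) three-pattern mixture}

It is convenient to describe a point $m=\E[f\xi]$ by the neurons in which it differs from the mixture. Write $\phi\xi=(v,y)$, where $v$ collects the first three coordinates. Then $v$ is uniform on
\[
v_0=(1,1,1),\quad v_1=(-1,1,1),\quad v_2=(1,-1,1),\quad v_3=(1,1,-1),
\]
and $y$ is independent of $v$ and uniform on $\{\pm1\}^{P-3}$. For $c=0,\dots,3$ let
\[
g_c(y)=\E[(1-\phi f)/2\,|\,v=v_c,\,y],\qquad p_c=\E g_c,\qquad w^{(c)}=\E[g_cy].
\]
Any four functions $g_c$ with values in $[0,1]$ arise in this way, and
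\be\label{cells}
m=u-\frac12\sum_{c=0}^3\big(p_cv_c,\,w^{(c)}\big).
\ee

\subsection{Construction of the escape routes}

To reach $e_1$ we flip the neurons of the cell $c=1$. The gain comes from flipping them in the lexicographic order defined by the other patterns.

\begin{Proposition}\label{routes}
We have $L_P=\frac34-\frac1{4P}$ for $P=3,4,5$, and in these cases $u\sim_{L_P}e_1$. Moreover $L_8\ge5743/8192>0.7010$.
\end{Proposition}

\begin{proof}
Take $g_0=g_2=g_3=0$. Let $g_1$ be the initial lexicographic segment of $\{\pm1\}^{P-3}$ of mass $p$, its last point being filled fractionally. As $p$ runs over $[0,1]$, \eqref{cells} describes a path from $u$ to $e_1$. With $\|t\|=\dist(t,\Z)$ we have $|\E[g_1y_{k+1}]|=2^{-k}\|2^kp\|$, so that
\be\label{Gamma}
4|m|^2-3=\Gamma_P(p):=3p^2-2p+\sum_{k=0}^{P-4}4^{-k}\|2^kp\|^2 .
\ee
Clearly $\Gamma_3\ge-1/3$. For $P\ge4$ we have $\Gamma_P(p)\ge(2p-1)^2$ on $[1/2,1]$, and $\Gamma_P(p)=\Gamma_P(\frac12-p)$ on $[0,1/2]$. It is thus enough to consider $p\le1/4$. There $\Gamma_4=4p^2-2p\ge-1/4$ and $\Gamma_5=5p^2-2p\ge-1/5$. For $P=8$, writing $p=(1-q)/4$,
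\[
16\Gamma_8+3=5q^2-2q+\|q\|^2+\tfrac14\|2q\|^2+\tfrac1{16}\|4q\|^2 .
\]
On $[0,\frac18]$ the right side is $8q^2-2q\ge-\frac18$. On $[\frac18,\frac14]$ it is $8q^2-\frac52q+\frac1{16}\ge-\frac{17}{128}$. On $[\frac14,\frac12]$ it is at least $6q^2-2q\ge-\frac18$, and beyond $\frac12$ it is positive. Hence $\Gamma_8\ge-401/2048$. This proves all the lower bounds.

Conversely, if $|a-u|\le1/(2\sqrt P)$, then $|(a-u)\cdot\xi|\le1/2\le|u\cdot\xi|$ for every $\xi$. Hence $|a\cdot\xi|=\phi\,a\cdot\xi$ and $\Psi(a)=\frac34-|a-u|^2$. A path from $u$ to a pure state crosses the boundary of this ball, so $L_P\le\frac34-\frac1{4P}$.
\end{proof}

\begin{Remark}
The walk used in \cite[Sec.~5.3]{BBF} flips the same neurons in random order. For large $N$ it follows the segment from $u$ to $e_1$, on which the minimum of $|m|^2$ is $2/3$. The ratio of the relativistic to the classical gap along it is $24(\sqrt{7/4}-\sqrt{5/3})=0.765\ldots$, in line with the reported value. That walk is optimal only for $P=3$.
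\end{Remark}

\subsection{Construction of a wall for any number of patterns}

The bound $\frac34-\frac1{4P}$ degenerates as $P$ grows, and \eqref{Gamma} shows that further patterns do open cheaper routes. We now prove that after the eighth pattern almost nothing is left to gain.

\begin{Proposition}\label{wall}
For every $P\ge3$ we have $L_P<0.7013$.
\end{Proposition}

\begin{proof}
Let $q_1=1-m_2-m_3$, $q_2=1-m_1-m_3$ and $q_3=1-m_1-m_2$. By \eqref{cells}, $q_c=p_0+p_c\ge0$. These three functions vanish at $u$, while at a pure state one of them is at least $1$. So every path in $K_P$ from $u$ to a pure state contains a point with
\[
\max_cq_c\le\tfrac7{32},\qquad q_1+q_2+q_3\le\tfrac13,
\]
and with equality in at least one of the two. We bound $|m|^2$ at such a point. By symmetry we assume that $q_1$ is the largest of the $q_c$.

\medskip\noindent{\em The face $q_1+q_2+q_3=1/3$.} In the notation \eqref{defs} we have $x=1/6$. Moreover $m_1-\frac12=q_1-\frac16$ and $\frac19\le q_1\le\frac7{32}$, so $|m_1-\frac12|\le\frac1{18}$. Suppose $|m|^2\ge0.7$. Then $\delta<0.054$. By \eqref{residual}, $|\epsilon_\mu|\le1/6$ for all $\mu$, so Proposition \ref{lattice}(i) applied to $\widetilde G$ gives $|\epsilon|^2<0.112$. Thus $x<0.166<1/6$, a contradiction. Hence $|m|^2<0.7$ on this face.

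\medskip\noindent{\em The face $q_1=7/32$.} Here $Q=q_2+q_3\le11/96$. Since $2(m_1,m_2,m_3)=v_0-\sum_{c=1}^3q_cv_c$,
\be\label{head}
\begin{split}
4(m_1^2+m_2^2+m_3^2)&=3-2\sum_cq_c+3\sum_cq_c^2-2\sum_{c<c'}q_cq_{c'}\\
&\le3-\tfrac{301}{1024}-\tfrac{39}{16}Q+3Q^2 .
\end{split}
\ee
By Proposition \ref{U}, $|w^{(1)}|^2\le101.05/1024$, and in particular $2|w^{(1)}|<0.63$. Let $h=g_0+g_2+g_3$ and write $|\E[hy]|=Q\rho$. Note that $Q=\E[2g_0+g_2+g_3]$. We also have
\[
h^{4/3}\le2^{1/3}(2g_0+g_2+g_3),
\]
since by convexity it suffices to check this at the vertices of $[0,1]^3$. Applying \eqref{holder} to $h$ and \eqref{levelone} to $h/3$, we obtain
\be\label{Qbounds}
Q\le3\rho^{-4}\quad\text{and}\quad Q\le3e^{-\rho^2/2}\qquad\text{if }\rho\ge1 .
\ee
By \eqref{cells}, $4\sum_{\mu\ge4}m_\mu^2\le(|w^{(1)}|+Q\rho)^2$. Adding this to \eqref{head} gives
\be\label{face}
4|m|^2\le3-\frac{199.95}{1024}+Q\,(A'-2.4375),\qquad A'=0.63\rho+Q(3+\rho^2).
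\ee
We distinguish four ranges of $\rho$.
\begin{itemize}
\item For $\rho\le2.3$, the bound $Q\le11/96$ gives $A'<2.40$.
\item For $2.3\le\rho\le3.3$, we have $A'\le0.63\rho+3\rho^{-2}+9\rho^{-4}$. This function is convex and is below $2.431$ at both endpoints.
\item For $3.3\le\rho\le3.8$, we have $A'\le0.63\rho+3(3+\rho^2)e^{-\rho^2/2}$. This function is convex there and is below $2.433$ at both endpoints.
\item For $\rho=3.8+s$ with $s>0$, the same bound gives $A'-2.4375\le0.63s$, while $Q\le3e^{-7.22-3.8s}$. The last term in \eqref{face} is then at most $1.89\,e^{-7.22}/(3.8\,e)<1.4\cdot10^{-4}$.
\end{itemize}
In all cases \eqref{face} yields $|m|^2<0.70123$.
\end{proof}

Putting the routes and the wall together, we reach our first result.

\begin{Theorem}\label{level}
The pass level is non-decreasing in $P$, and $L_3=2/3$, $L_4=11/16$, $L_5=7/10$. For every $P\ge8$,
\be
0.7010<L_P<0.7013 .
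\ee
\end{Theorem}

\section{Depth of the (pure) memories}

A path that leaves $e_1$ for another pure state must cross the hyperplane $m_1=1/2$. We show that any point of this hyperplane with sufficiently low energy already belongs to the valley of a 3-mixture.

\begin{Proposition}\label{gate}
Let $m\in K_P$ with $m_1=1/2$ and $|m|^2>7/10$. Then $|\cdot|^2$ is non-decreasing along the segment from $m$ to some 3-mixture.
\end{Proposition}

\begin{proof}
We have $\delta=\frac34-|m|^2<1/20$. Apply Proposition \ref{lattice}(ii), with $V=1/2$, to the variable $G$ of \eqref{gauge}. After a signed permutation of the coordinates $2,\dots,P$, the quantities \eqref{defs} satisfy
\[
S:=|\epsilon|^2<0.092,\qquad x=\delta+S<0.142 .
\]
Since $|u+t(m-u)|^2=\frac34-xt+St^2$, it is enough to prove $S\le x/2$. Suppose instead that $S>x/2$. As $\widetilde G$ is integer-valued, $\E|\widetilde G|^{4/3}\le x$, and \eqref{holder} gives $S^2\le3x^3$. Hence $x>1/12$.

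We need the elementary inequality
\be\label{trig}
\theta^2\ge0.5\sin^2\theta+1.28\sin^4\theta=0.73-0.89\cos2\theta+0.16\cos4\theta,\qquad0\le\theta\le\pi/2 .
\ee
To see it, note that $s\mapsto(\arcsin\sqrt s)^2/s$ has positive Taylor coefficients, so it is convex on $[0,1]$. Its tangent at $s=3/4$ takes the values $0.5059\ldots$ at $s=0$ and $1.7809\ldots$ at $s=1$, and therefore lies above $0.5+1.28s$.

Let $\kappa=1/(8x)\in(0,3/2)$ and $Y=\epsilon\cdot y$. By \eqref{residual}, $|\kappa\epsilon_\mu|\le1/8$ for all $\mu$. Consequently
\[
\E\cos(4\pi\kappa Y)=\prod_\mu\cos(4\pi\kappa\epsilon_\mu)\ge0,\qquad\E\cos(2\pi\kappa Y)\le e^{-2\pi^2\kappa^2S}.
\]
Put $\Lambda(R)=\pi^{-2}\big(0.73-0.89\,e^{-\pi^2R/32}\big)$. We average \eqref{trig} at $\theta=\pi\dist(\kappa Y,\Z)$ and use that $\widetilde G-Y$ is orthogonal to $Y$. This gives
\[
\Lambda(S/x^2)\le\E(\widetilde G-\kappa Y)^2\le x-S+(\kappa-1)^2S .
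\]
At fixed $x$, the first member increases with $S$ and the last one decreases. We know that $S>S_0:=\max(x/2,\,x-1/20)$. With $R_0=S_0/x^2$ we conclude that
\be\label{contra}
\Lambda(R_0)\le x-S_0+R_0\,(x-\tfrac18)^2 .
\ee
Now $\Lambda$ is increasing, with $\Lambda(4.8)>0.0534$ and $\Lambda(4.56)>0.0518$. We check three ranges of $x$.
\begin{itemize}
\item For $\frac1{12}\le x\le\frac1{10}$, we have $R_0\ge5$. The right side of \eqref{contra} is $x-\frac18+\frac1{128x}$, which by convexity is at most $0.053125$.
\item For $\frac1{10}\le x\le\frac18$, we have $4.8\le R_0\le5$. The right side is at most $0.05+5/1600=0.053125$.
\item For $\frac18\le x\le0.142$, we have $4.56\le R_0\le4.8$. The right side is at most $0.05+4.8\cdot0.017^2<0.0514$.
\end{itemize}
So \eqref{contra} fails in every range, and $S\le x/2$.
\end{proof}

Hence no route between memories is cheaper than one through a 3-mixture.

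\begin{Theorem}\label{memories}
Let $P\ge3$ and let $m,m'$ be distinct pure states. Then $m\sim_Lm'$ if and only if $L\le L_P$.
\end{Theorem}

\begin{proof}
At level $L_P$ the point $u$ is joined to some $\pm e_\mu$, and for $P\le4$ we may take $\mu=1$ by Proposition \ref{routes}. In every case some transposition of coordinates fixes $u$ and moves $\mu$. So two pure states with different indices are joined at level $L_P$. By symmetry all such pairs are joined, and hence all pure states are.

Conversely, suppose that a path in $\{m\in K_P:|m|^2\ge L\}$ joins $e_1$ to another pure state, with $L>L_P$. It suffices to join a point of this path to a 3-mixture at level $L$, as this contradicts the definition of $L_P$.

If $P\ge5$, then $L>7/10$, and Proposition \ref{gate} applies at a point of the path with $m_1=1/2$.

If $P\le4$, the function $m_1-\max_{\mu>1}|m_\mu|$ changes sign along the path. Up to a signed permutation, the path thus contains a point $a$ with $a_1=a_2\ge a_3\ge a_4\ge0$, where $a_4=0$ if $P=3$. Then $\phi\,a\cdot\xi\ge0$ for all $\xi$, so $L\le\Psi(a)=\frac34-|a-u|^2$. By \eqref{psi} the segment from $a$ to $u$ lies in $\{\Psi\ge L\}$, and Proposition \ref{dual} gives $a\sim_Lu$.
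\end{proof}

\section{Depth of all the other spurious states}

We do not attempt to list the remaining traps. We show instead that from each of them one pattern can be removed at a small price.

Call $m$ {\em self-consistent} if $m\cdot\xi\ne0$ for every $\xi$ and $m=\E[\sign(m\cdot\xi)\,\xi]$.

\begin{Proposition}\label{merge}
Let $m$ be self-consistent, with exactly $n\ge3$ non-zero coordinates $m_1\ge\dots\ge m_n>0$. There is $m'\in K_P$, with smaller support and $|m'|>|m|$, such that on the segment from $m$ to $m'$
\be\label{loss}
|\cdot|^2\ge|m|^2-\theta_nm_n^2,\qquad\theta_n=\frac{n-2}{2n-3}.
\ee
\end{Proposition}

\begin{proof}
Let $f=\sign(m\cdot\xi)$ and $z=(m_2,\dots,m_{n-1})$, and put $d_k=\E[f\xi^1\xi^n\xi^k]$ for $1<k<n$. Substituting $\xi^n=\pm\xi^1$ in $f$ gives two functions of $\xi^1,\dots,\xi^{n-1}$, whose magnetizations are
\[
m^\pm=(m_1\pm m_n,\ z\pm d,\ 0,\dots,0)\in K_P .
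\]
Let $c=m_1m_n+z\cdot d$, and choose $m'=m^\pm$ with the sign for which $\pm c=|c|$. Then
\[
|m+t(m'-m)|^2=|m|^2-2t\,(m_n^2-|c|)+t^2\,(2m_n^2+|d|^2).
\]
At $t=1$ this equals $|m|^2+2|c|+|d|^2$, which exceeds $|m|^2$ because $c$ and $d$ cannot both vanish.

Put $J=m_n^2-|c|$. If $J\le0$ there is no loss along the segment. Otherwise the loss is at most $J^2/(2m_n^2+|d|^2)$. From $|z|\le\sqrt{n-2}\,m_1$ and $|z||d|\ge m_1m_n-|c|$ we get
\[
\sqrt{n-2}\,|d|\ge m_n-|c|/m_1\ge J/m_n .
\]
Also $m_n\ge J/m_n$. So the loss is at most $m_n^2/(2+\frac1{n-2})=\theta_nm_n^2$.
\end{proof}

\begin{Proposition}\label{step}
Let $F$ be kinetic, and let $m$ be self-consistent, but neither a pure state nor a 3-mixture. Then $m$ is joined in $K_P$ to a point with smaller support and larger norm, by a path on which
\[
F(|m|^2)-F(|\cdot|^2)<F(3/4)-F(L_P).
\]
\end{Proposition}

\begin{proof}
Let $W=|m|^2$. It suffices to find a path on which $|\cdot|^2\ge W-\ell$, where
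\be\label{twoscales}
\ell\le0.045\qquad\text{and}\qquad\ell':=\sqrt W-\sqrt{W-\ell}\le0.028 .
\ee
Indeed, Proposition \ref{wall} gives $\frac34-L_P>0.0487$ and $\sqrt{3/4}-\sqrt{L_P}>0.0285$. If $W\ge3/4$, the concavity of $F$ bounds $F(W)-F(W-\ell)$ by $F(\frac34)-F(\frac34-\ell)$. If $W\le3/4$, the convexity of $F(r^2)$ bounds it by $F(\frac34)-F\big((\sqrt{3/4}-\ell')^2\big)$. Both bounds are less than $F(\frac34)-F(L_P)$.

After a signed permutation, let $m_1\ge\dots\ge m_n>0$ be the non-zero coordinates. Here $n\ge2$, since $n=1$ gives a pure state. The function $f=\sign(m\cdot\xi)$ is odd, so $m_j$ is $2^{1-n}$ times a sum of $2^{n-1}$ signs. Thus $m_j\in2^{2-n}\Z$. Moreover
\[
m_n\le\frac1n\sum_{j\le n}m_j\le c_n:=\frac1n\,\E|\xi^1+\dots+\xi^n| .
\]
The sequence $c_n$ is non-increasing, with $c_2=c_3=\frac12$, $c_4=c_5=\frac38$, $c_6=c_7=\frac5{16}$ and $c_8=\frac{35}{128}$. If $m_n=c_n$, the $n$ coordinates are equal, and $n$ is odd because $m\cdot\xi$ never vanishes. It follows that $n=2$ is impossible and that $n=3$ gives a 3-mixture. For $n=4,5,6$ it follows that $m_n\le1/4$, with the single exception of $m=\frac38(1,1,1,1,1)$.

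Outside the exception we use Proposition \ref{merge}, with $\ell=\theta_nm_n^2$. Since $W\ge nm_n^2$, we have $\ell'\le m_n(\sqrt n-\sqrt{n-\theta_n})$. The following upper bounds prove \eqref{twoscales}:
\[
\begin{array}{c|cccc}
n&m_n&\sqrt n-\sqrt{n-\theta_n}&\ell&\ell'\\\hline
4,5,6&1/4&0.103&0.032&0.026\\
7&5/16&0.088&0.045&0.028\\
\ge8&35/128&0.090&0.038&0.025
\end{array}
\]
In the exceptional case $W=45/64$. We go along two segments, first to $\frac14(2,2,1,1,1)$, which is the magnetization of $\sign(2\xi^1+2\xi^2+\xi^3+\xi^4+\xi^5)$, and then to $u$. The squared norm is $(45-6t+5t^2)/64$ on the first segment and $(11-2t+3t^2)/16$ on the second. Both are at least $2/3$, so $\ell=7/192<0.037$ and $\ell'<0.023$.
\end{proof}

Iterating this step, we find that the 3-mixture is the worst starting point.

\begin{Theorem}\label{deepest}
Let $F$ be kinetic and $P\ge3$. Every $a\in\R^P$ is joined to a pure state by a path on which $\Psi\ge\min(\Psi(a),0)$ and
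\be
F(\Psi)\ge F(\Psi(a))-\big[F(3/4)-F(L_P)\big].
\ee
\end{Theorem}

\begin{proof}
We argue by induction on the size of a non-empty set $I$ of coordinates supporting $a$. Move to a maximizer $m$ of $\Psi$ on the component of $\{\Psi\ge\Psi(a)\}\cap\R^I$ that contains $a$. As the components are finite in number, $m$ is a local maximum of $\Psi$ in $\R^I$.

We claim that $m$ is self-consistent. Let $f$ be any $\pm1$-valued function of the coordinates in $I$ with $f\,m\cdot\xi=|m\cdot\xi|$, and let $\hat m=\E[f\xi]\in\R^I$. By \eqref{psi}, the paraboloid $|\hat m|^2-|\cdot-\hat m|^2$ lies below $\Psi$ and touches it at $m$. So $m$ is a local maximum of the paraboloid, that is, $m=\hat m$. If $m\cdot\xi$ vanished at some $\xi$, changing $f$ there would give a different $\hat m$. This proves the claim.

If $m$ is pure we are done. If it is a 3-mixture, we follow a path at level $L_P$. Otherwise we follow the path of Proposition \ref{step}. Since $\Psi(m)=|m|^2$ and $\Psi\ge|\cdot|^2$ on $K_P$, both paths obey the required bounds. The second one ends at a point with smaller support and larger $\Psi$, to which the induction hypothesis applies.
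\end{proof}

\section{Comparison between the classical and relativistic Hopfield networks}

\subsection{Energy gaps of the network at finite volume}

We now return to spin flips. Below, $o(1)$ denotes a random quantity that tends to zero in probability over the patterns.

\begin{Theorem}\label{main}
Let $3\le P=P(N)=o(N)$ and let $F$ be a cost.
\begin{itemize}
\item[(a)] The configuration $\sigma^u_i=\sign(\xi_i^1+\xi_i^2+\xi_i^3)$ satisfies
\[
N^{-1}B(\sigma^u,\M)=F(3/4)-F(L_P)+o(1).
\]
\item[(b)] Uniformly over distinct $\tau,\tau'\in\M$,
\[
N^{-1}B(\tau,\{\tau'\})=F(1)-F(L_P)+o(1).
\]
In particular the same formula holds for $\Delta_N^{\rm mem}$.
\item[(c)] If $F$ is kinetic, then $\Delta_N^{\rm sp}=F(3/4)-F(L_P)+o(1)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Let
\[
\varepsilon_N=\sup_{|a|=1}\Big|\frac1N\sum_i|a\cdot\xi_i|-\E|a\cdot\xi|\Big| .
\]
Symmetrization and the contraction principle for the $1$-Lipschitz function $|\cdot|$ cost a factor $2$ each \cite[Lemma 6.3 and Theorem 4.12]{LT}. They give $\E\varepsilon_N\le4\,\E|N^{-1}\sum_i\xi_i|\le4\sqrt{P/N}$. So $\eta=6\varepsilon_N+P/N^2$ is $o(1)$, and we work on the event $\eta<0.01$.

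Every configuration has $|m(\sigma)|\le1+\varepsilon_N$. In particular $|m(\tau)|^2=1+o(1)$ uniformly on $\M$, and the $2P$ memories are distinct. Also $\E|m(\sigma^u)-u|^2\le P/N$, so $|m(\sigma^u)|^2=\frac34+o(1)$. Define
\[
\Psi_N(a)=\frac2N\sum_i|a\cdot\xi_i|-|a|^2=\max_\sigma\big(|m(\sigma)|^2-|a-m(\sigma)|^2\big),
\]
\[
\Sigma_a(L)=\{\sigma:\ 2a\cdot m(\sigma)-|a|^2\ge L\}.
\]
On the ball $|a|\le3$, which contains $\{\Psi\ge-1\}$, we have $|\Psi_N-\Psi|\le6\varepsilon_N$. Note that $\pm\xi^\mu\in\Sigma_{\pm e_\mu}(1)$ and $\sigma^u\in\Sigma_u(\frac34-\eta)$. For $L\ge-1$, $|a|,|a'|\le3$, $\sigma\in\Sigma_a(L)$ and $\sigma'\in\Sigma_{a'}(L)$, we have two transfer rules.

\smallskip
{\em (i) A spin path from $\sigma$ to $\sigma'$ with $|m|^2\ge L$ gives a path from $a$ to $a'$ with $\Psi\ge L-\eta$.} Indeed $\Psi_N\ge L$ on the segments $[a,m(\sigma)]$ and $[m(\sigma'),a']$. The polygon through the magnetizations of the spin path stays within $\sqrt P/N$ of its vertices, so $\Psi_N\ge L-P/N^2$ on it.

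\smallskip
{\em (ii) A path from $a$ to $a'$ with $\Psi\ge L+\eta$ gives a spin path from $\sigma$ to $\sigma'$ with $|m|^2\ge L$.} Indeed, at each point $a''$ of the path, $\Sigma_{a''}(L)$ is non-empty and contained in $\{|m(\cdot)|^2\ge L\}$. It is the intersection of the cube with a half-space, so it is connected under single flips. The argument of Proposition \ref{dual} applies.

\smallskip
By these rules, Proposition \ref{dual} and the inequality $L_P<\frac34-2\eta$, the largest value of $\min|m|^2$ over spin paths from $\sigma^u$ to $\M$ is within $\eta$ of $L_P$. By Theorem \ref{memories} the same holds for spin paths between two memories. Since $F$ is uniformly continuous on bounded sets, (a) and (b) follow.

In (c) the lower bound is (a). For the upper bound take any $\sigma$ and put $a=m(\sigma)$, so that $\Psi(a)\ge|m(\sigma)|^2-\eta$. Let $L^*$ be the minimum of $\Psi$ on the path of Theorem \ref{deepest}. Rule (ii) gives a spin path from $\sigma$ to $\M$ on which $|m|^2\ge\min(L^*-\eta,|m(\sigma)|^2)$. Moreover
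\[
F(L^*)\ge F\big(|m(\sigma)|^2-\eta\big)-\big[F(3/4)-F(L_P)\big].
\]
Uniform continuity gives the claim, uniformly in $\sigma$.
\end{proof}

\subsection{The limit of pruning by a concave cost function}

The quantity that does not depend on the unit of energy is
\be
\mathcal R_P(F)=\frac{F(3/4)-F(L_P)}{F(1)-F(L_P)} .
\ee

\begin{Corollary}\label{nogo}
Let $3\le P=o(N)$. For every concave cost $F$,
\be
\frac{\Delta_N^{\rm sp}}{\Delta_N^{\rm mem}}\ge\mathcal R_P(F)-o(1),\qquad
\mathcal R_P(F)\ge\mathcal R_P(F_0)=\frac{3/4-L_P}{1-L_P}>0.163 .
\ee
The first bound is an asymptotic equality if $F$ is kinetic. We have $\mathcal R_P(F)=\mathcal R_P(F_0)$ only if $F$ is affine on $[L_P,1]$. Finally, $\mathcal R_P(F_\lambda)$ is strictly increasing in $\lambda\in[0,\infty]$.
\end{Corollary}

\begin{proof}
The statements on $\Delta_N^{\rm sp}/\Delta_N^{\rm mem}$ follow from Theorem \ref{main}. At the point $3/4$, a concave $F$ lies above its chord over $[L_P,1]$, and strictly so unless it is affine on that interval. The constant comes from $L_P<0.7013$. For the last claim, if $\lambda'>\lambda$ then $F_{\lambda'}$ is a strictly concave increasing function of $F_\lambda$ on $[L_P,1]$. For $\lambda>0$ it has the form $t\mapsto\sqrt{k_1t^2-k_2}$ with $k_1,k_2>0$, and for $\lambda=0$ the claim is clear. The chord argument then applies again.
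\end{proof}

The table gives $\mathcal R_P(F)$, rounded to three decimals for $P\le5$ and enclosed in an interval for $P\ge8$.
\[
\begin{array}{l|cccc}
&P=3&P=4&P=5&P\ge8\\\hline
\text{classical, }\lambda=0&0.250&0.200&0.167&(0.163,\,0.164)\\
\text{relativistic, }\lambda=1&0.259&0.207&0.172&(0.168,\,0.170)\\
\text{limit }\lambda=\infty&0.270&0.216&0.180&(0.175,\,0.177)
\end{array}
\]

\subsection{Stochastic neural dynamics at low noise}

In the Glauber dynamics a uniformly chosen neuron is flipped with probability $1/(1+e^{\beta\Delta H})$, where $\Delta H$ is the resulting change of energy. Given the patterns, let $T^{\rm sp}$ be the mean time to reach $\M$ from the worst initial configuration. Let $T^{\rm mem}$ be the mean time to reach another memory from $\xi^1$.

\begin{Corollary}
Let $F$ be kinetic, let $3\le P=o(N)$ and fix $\beta>0$. Then
\be
\Big|\frac1N\ln T^{\rm sp}-\beta\Delta_N^{\rm sp}\Big|\le\ln4+o(1),\qquad
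\Big|\frac1N\ln T^{\rm mem}-\beta\Delta_N^{\rm mem}\Big|\le\ln4+o(1).
\ee
Hence, for large $\beta$, $\ln T^{\rm sp}/\ln T^{\rm mem}=\mathcal R_P(F)+O(1/\beta)+o(1)$.
\end{Corollary}

\begin{proof}
The chain is reversible, with weights $e^{-\beta H_N}$ and edge resistances $N(e^{\beta H_N(\sigma)}+e^{\beta H_N(\sigma')})$. Starting from $\sigma\notin\A$, the mean time $n(\sigma)$ spent at $\sigma$ before hitting $\A$ is $e^{-\beta H_N(\sigma)}$ times the effective resistance between $\sigma$ and $\A$ \cite[Ch.~2]{LP}. There is an optimal path with at most $2^N$ edges. The edges with an endpoint of energy at least $H_N(\sigma)+B(\sigma,\A)$ form a cut, and there are at most $N2^N$ of them. Therefore
\[
2^{-N}e^{\beta B(\sigma,\A)}\le n(\sigma)\le2N\,2^Ne^{\beta B(\sigma,\A)} .
\]
The mean hitting time from $\sigma$ lies between $n(\sigma)$ and $\sum_{\sigma'\notin\A}n(\sigma')$. With $\A=\M$ this proves the first estimate.

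For the second take $\A=\M\setminus\{\xi^1\}$. Since $H_N(\xi^1)\le\min H_N+o(N)$, every $\sigma'$ satisfies
\[
B(\sigma',\A)\le\max\big(B(\sigma',\M),\,B(\xi^1,\A)+o(N)\big).
\]
By Theorem \ref{main}, the right side and $B(\xi^1,\A)$ are both $N\Delta_N^{\rm mem}+o(N)$.
\end{proof}

\section{Conclusions and further developments}

For random patterns at low storage, one number $L_P$ fixes both the deepest spurious trap and the barrier between memories, in the classical Hopfield model and in all its relativistic deformations. The lowering of the spurious gap seen in \cite{BBF} is confirmed, but the memories lose a larger fraction of their barrier. Once the energies are rescaled so that the memories are equally protected, the quadratic cost has the shallowest worst trap among all increasing concave functions of $|m|^2$, and this trap keeps more than $16.3\%$ of the memory barrier.

These statements concern energy barriers, and through them the dynamics at low noise. They do not conflict with the simulations of \cite{BBF}, which compare the models at equal, moderate noise, where entropy matters. They also leave room for convex costs, and for costs that do not depend on $|m|$ alone.

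We have computed $L_P$ exactly only for $P\le5$, and its limit only to three decimals. It would be interesting to know for which $P$ the lexicographic route \eqref{Gamma} is optimal, and whether the 3-mixture remains the deepest trap of the free energy at positive temperature.

\end{document}
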